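# On approximately starshaped functions, gap-continuity and the maximum principle

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $g,h$ be continuous functions on a Banach space which is not Asplund. We show that if $g$ is approximately starshaped and the Fréchet subdifferential of $h$ is gap-continuous at every point, then $g-h$ has the same supremum on a bounded open set as on its boundary. The same conclusion holds for Lipschitz functions satisfying an approximate midpoint inequality. In particular, a space carrying a Lipschitz B-differentiable bump is Asplund, which extends Godefroy's theorem on strongly subdifferentiable norms to nonconvex functions. As an application, we prove that on a separable space the functions satisfying everywhere the assumptions of the Amahroq–Penot–Syam difference formula approximate all continuous functions uniformly, with continuous components, exactly when the dual is separable.

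**Mathematics Subject Classifications (2020):** 26B25, 46B20, 49J50, 49J52, 90C26

**Keywords:** approximately starshaped function, Asplund space, B-differentiability, blunt maximizer, bump function, d.a.s. function, gap-continuity, maximum principle, strong subdifferentiability.

## 1 Introduction.

Differences of convex (d.c.) functions are useful in optimization because they have a subdifferential calculus and yet take a great variety of shapes. Amahroq, Penot and Syam [1, Theorem 3.1] extended this calculus to differences of approximately starshaped functions (d.a.s. functions) on a Banach space $E$. They proved that
$$\partial^F(g-h)(\bar x)=\{x^*\in E^*: x^*+\partial^Fh(\bar x)\subset\partial^Fg(\bar x)\}$$
when $g,h$ are approximately starshaped at $\bar x$ and $\partial^Fh$ is gap-continuous at $\bar x$. A directional version is due to Boţ and Nechita [4].

These assumptions are infinitesimal and look mild. They hold at every point for functions of class $C^1$ and, in finite dimensions, for all finite convex functions. We ask which shapes remain available when they are imposed at every point of an infinite dimensional space. For instance, can $g-h$ be a *bump*, that is, a nonnegative function with nonempty bounded support?

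Two classical results bear on this question. Ekeland and Lebourg [8], after Leach and Whitfield [12], showed that a space with a Fréchet differentiable bump is Asplund. Here the function need not be convex, but it may not have corners. Godefroy (see [11]) showed that a space is Asplund if its norm is strongly subdifferentiable, that is, if the one-sided derivatives of the norm exist at each point uniformly over the unit directions. Here corners are allowed, but the function is convex. Convexity is also assumed in the related results of Contreras and Payá [5] and Tang [17], where upper semicontinuity of the subdifferential is only required in a weak sense.

To our knowledge, no such theorem was available for nonconvex functions with corners. Giles and Sciffer [9] proved that uniform directional differentiability entails Fréchet differentiability off a first category set. This does not allow one to apply [8], since the point produced by the variational principle may be a corner.

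We show that, when $E$ is not Asplund, the *maximum principle*
$$\sup_\Omega f=\sup_{\operatorname{bd}\Omega}f\tag{1.1}$$
holds on every nonempty bounded open set $\Omega$ in two cases:

- $f=g-h$ with $g,h$ continuous, $g$ approximately starshaped and $\partial^Fh$ gap-continuous throughout $\Omega$ (Theorem 3.1);
- $f$ is Lipschitz and $f(z+2v)-2f(z+v)+f(z)\ge-o(\|v\|)$ at each $z\in\Omega$ (Theorem 4.1).

The second result contains both Godefroy's theorem and the Lipschitz case of the Ekeland–Lebourg theorem. The first one answers our question for continuous $g,h$ on separable spaces. The d.a.s. functions are always uniformly dense in the continuous functions, and they remain so under gap-continuity if, and only if, $E^*$ is separable (Section 5).

## 2 Preliminaries.

Throughout, $E$ is a real Banach space, $B(x,r)$ is a closed ball, $\Omega$ is a nonempty open subset of $E$, and functions are real-valued. The *Fréchet subdifferential* $\partial^Ff(x)$ consists of those $x^*\in E^*$ for which $f(x+v)\ge f(x)+\langle x^*,v\rangle-o(\|v\|)$. It is contained in
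$$\partial^Gf(x):=\Big\{x^*\in E^*:\langle x^*,v\rangle\le\liminf_{t\to0_+}\frac{f(x+tv)-f(x)}t\quad\forall v\in E\Big\}.$$
We write
$$\Delta f(x,v):=f(x+v)+f(x-v)-2f(x).$$
The next notions come from [13], [14] and [15].

**Definition 2.1** *A function $f$ is approximately convex at $z$ if to each $\varepsilon>0$ there corresponds $\delta>0$ such that*
$$f((1-t)x+ty)\le(1-t)f(x)+tf(y)+\varepsilon t(1-t)\|x-y\|$$
*for $x,y\in B(z,\delta)$ and $t\in[0,1]$. It is approximately starshaped at $z$ if this is required only for $x=z$.*

**Definition 2.2** *For $C,D\subset E^*$ let $\operatorname{gap}(C,D):=\inf\{\|c-d\|:c\in C,\ d\in D\}$, with $\inf\emptyset=\infty$. The multimap $\partial^Fh$ is gap-continuous at $z$ if $\operatorname{gap}(\partial^Fh(z),\partial^Fh(x))\to0$ as $x\to z$.*

In particular, gap-continuity at $z$ forces $\partial^Fh(z)\neq\emptyset$.

As in [1], a point $x\in C$ is a *$\kappa$-blunt maximizer* of $F$ on $C$ if $F(y)\le F(x)+\kappa\|y-x\|$ for all $y\in C$. It is a *local* one if $C$ is a neighborhood of $x$. We use Ekeland's principle [7] in the following form.

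**(E)** Let $F$ be continuous and bounded above on a nonempty closed set $C$, and let $\varepsilon,\rho>0$. If $u\in C$ and $F(u)\ge\sup_CF-\varepsilon$, then $F$ has an $(\varepsilon/\rho)$-blunt maximizer on $C$ lying in $B(u,\rho)$. In particular, $F$ has a $\kappa$-blunt maximizer on $C$ for every $\kappa>0$.

We also need three standard facts, to be found in [6, Sections I.2, I.5 and II.3].

**(F1)** $E$ is Asplund if, and only if, each of its separable subspaces has a separable dual.

**(F2)** If $E$ is not Asplund, it has an equivalent *rough* norm $p$: for some $c>0$ one has $\limsup_{v\to0}\Delta p(x,v)/p(v)\ge c$ for all $x\in E$.

**(F3)** Let $E$ be separable. It has an equivalent norm which is Gâteaux differentiable off $0$, and one of class $C^1$ off $0$ if $E^*$ is separable. Moreover, if $\varphi$ is continuous and bounded below on a nonempty closed set $C$ and $\gamma>0$, there is a Gâteaux differentiable $\gamma$-Lipschitz function $\psi$ on $E$, with $|\psi|\le\gamma$, such that $\varphi+\psi$ attains its minimum on $C$.

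Our first lemma is [1, (2.6)] with $\partial^G$ in place of $\partial^F$.

**Lemma 2.1** *Let $g$ be approximately starshaped at $z$ and let $\varepsilon>0$. For all $y$ close enough to $z$ and all $y^*\in\partial^Gg(y)$,*
$$g(z)\ge g(y)+\langle y^*,z-y\rangle-\varepsilon\|z-y\|.$$

**Proof.** For $y$ near $z$ and $s\in(0,1]$, Definition 2.1 gives
$$s^{-1}\big(g(y+s(z-y))-g(y)\big)\le g(z)-g(y)+\varepsilon\|z-y\|.$$
Let $s\to0_+$. □

The second one is a routine consequence of (F3).

**Lemma 2.2** *Let $E$ be separable, let $g$ be continuous on $\Omega$, and let $x\in\Omega$, $\varepsilon>0$. There are $y\in\Omega$ and $y^*\in\partial^Gg(y)$ such that*
$$\|x-y\|<\varepsilon,\qquad g(y)+\langle y^*,x-y\rangle>g(x)-\varepsilon.\tag{2.1}$$

**Proof.** We may assume that the norm is Gâteaux differentiable off $0$. Let $\gamma:=\varepsilon/3$ and take $0<r<\min(1,\varepsilon)$ such that $B(x,r)\subset\Omega$ and $|g-g(x)|\le\gamma$ on $B(x,r)$. Set $Q:=5\gamma r^{-2}\|\cdot-x\|^2$. Apply (F3) to $g+Q$ on $B(x,r)$, and let $y$ minimize $g+Q+\psi$ there.

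Comparison with $x$ gives $Q(y)\le3\gamma$, so that $\|y-x\|<r$. Hence $y^*:=-Q'(y)-\psi'(y)$ belongs to $\partial^Gg(y)$. Finally,
$$\langle y^*,x-y\rangle=2Q(y)-\langle\psi'(y),x-y\rangle\ge-\gamma,$$
and (2.1) follows. □

## 3 The maximum principle for d.a.s. functions.

We begin with a statement valid in every separable space. It plays the role that Godefroy's theorem on separable boundaries [10] plays for norms. The proof uses the cones of Bishop and Phelps [2], cut by more and more hyperplanes.

**Proposition 3.1** *Let $E$ be separable and let $f=g-h$, with $g,h$ continuous on $\overline\Omega$. Suppose that $g$ is approximately starshaped and $\partial^Fh$ is gap-continuous at every point of $\Omega$. Then some norm separable closed subspace $N$ of $E^*$ contains every $x^*$ with the following property: there is a real number $\alpha<\sup_\Omega(f+x^*)$ such that*
$$S:=\{x\in\overline\Omega:f(x)+\langle x^*,x\rangle\ge\alpha\}$$
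*is contained in $\Omega$ and $x^*$ is bounded above on $S$.*

**Proof.** *Step 1: the subspace $N$.* For fixed $\varepsilon,y,y^*$, the points $x\in\Omega$ satisfying (2.1) form an open set. Apply Lemma 2.2 and the Lindelöf property for $\varepsilon=1,\frac12,\frac13,\dots$. We get a countable set $D_1\subset E^*$ such that, for all $x\in\Omega$ and $\varepsilon>0$, (2.1) holds for some $y\in\Omega$ and some $y^*\in D_1\cap\partial^Gg(y)$.

By Lemma 2.2 again, $\Omega$ has a countable dense subset of points $y$ at which $\partial^G(-h)(y)\ne\emptyset$. At such a point $\partial^Fh(y)$ is a singleton. Indeed, it is nonempty, and if $a^*\in\partial^Fh(y)$ and $b^*\in\partial^G(-h)(y)$, then $a^*+b^*\le0$ on $E$, so that $a^*=-b^*$. Let $D_2$ be the union of these singletons. Gap-continuity yields
$$\operatorname{gap}(\partial^Fh(z),D_2)=0\qquad\forall z\in\Omega.\tag{3.1}$$
Write $D_1\cup D_2=\{e_i^*:i\ge1\}$ and let $N$ be its closed linear span.

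*Step 2: the cones.* Let $x^*,\alpha,S$ be as in the statement and suppose $x^*\notin N$. Choose $0<\theta<d(x^*,N)$ and set
$$K_n:=\{v\in E:\ \theta\|v\|\le\langle x^*,v\rangle,\ \ \langle e_i^*,v\rangle=0\text{ for }i\le n\}.$$
These closed convex cones decrease with $n$. Each contains a unit vector, because the norm of $x^*$ on $\bigcap_{i\le n}\ker e_i^*$ is its distance to $\operatorname{span}\{e_1^*,\dots,e_n^*\}$.

Given a closed set $C\subset S$, a point $a\in C$ and $n\geq 1$, there is a point $x$ such that
$$x\in C\cap(a+K_n),\qquad C\cap(x+K_n)=\{x\}.\tag{3.2}$$
It suffices to take a $(\theta/2)$-blunt maximizer of $x^*$ on $C\cap(a+K_n)$.

*Step 3: a convergent sequence.* Choose numbers $\alpha_k>\alpha$, strictly decreasing, with $\alpha_1<\sup_\Omega(f+x^*)$. Let $S_k\subset S$ be defined like $S$, with $\alpha_k$ in place of $\alpha$. We construct points $x_k$ and integers $n_1<n_2<\cdots$ such that
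$$S_k\cap(x_k+K_{n_k})=\{x_k\}.\tag{3.3}$$
For $k=1$ take $n_1=1$ and use (3.2).

Suppose $x_k,n_k$ are known. Since $x_k$ is interior to $S_{k+1}$, there is $\tau_k\in(0,1]$ with $B(x_k,\tau_k)\subset S_{k+1}$. Step 1 provides $y_k$ and $y_k^*\in D_1\cap\partial^Gg(y_k)$ with
$$\|x_k-y_k\|\le\tau_k/k,\qquad g(y_k)+\langle y_k^*,x_k-y_k\rangle\ge g(x_k)-\tau_k/k.\tag{3.4}$$
Take $n_{k+1}>n_k$ so large that $y_k^*$ vanishes on $K_{n_{k+1}}$, and a unit vector $u_k\in K_{n_{k+1}}$. Then obtain $x_{k+1}$ from (3.2), with $C=S_{k+1}$, $a=x_k+\tau_ku_k$ and $n=n_{k+1}$.

We have $\theta\|x_{k+1}-x_k\|\le\langle x^*,x_{k+1}-x_k\rangle$, and $x^*$ is bounded above on $S$. Hence $(x_k)$ converges to some $z\in S\subset\Omega$. By construction,
$$v_k:=z-x_k\in\tau_ku_k+K_{n_{k+1}}\subset K_{n_{k+1}}\subset K_{n_k}.$$
In particular $\|x^*\|\,\|v_k\|\ge\theta\tau_k$, so that $v_k\neq0$ and $\tau_k/k=o(\|v_k\|)$. By (3.3), $z\notin S_k$. As $x_k\in S_k$, we get
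$$f(z)-f(x_k)<-\langle x^*,v_k\rangle\le-\theta\|v_k\|.\tag{3.5}$$

*Step 4: the contradiction.* Let $\varepsilon:=\theta/4$. We have $y_k\to z$ and $\langle y_k^*,v_k\rangle=0$. For large $k$, Lemma 2.1 and (3.4) therefore give
$$g(z)\ge g(x_k)-\tau_k/k-\varepsilon(\|v_k\|+\tau_k/k)\ge g(x_k)-2\varepsilon\|v_k\|.$$
By (3.1), there are $z^*\in\partial^Fh(z)$ and $i$ with $\|z^*-e_i^*\|\le\varepsilon$. For large $k$ we have $\langle e_i^*,v_k\rangle=0$, whence
$$h(x_k)\ge h(z)-\langle z^*,v_k\rangle-\varepsilon\|v_k\|\ge h(z)-2\varepsilon\|v_k\|.$$
Together these inequalities give $f(z)-f(x_k)\ge-\theta\|v_k\|$, contrary to (3.5). □

In the following theorem $E$ need not be separable, and $h$ need not be approximately starshaped.

**Theorem 3.1** *Suppose $E$ is not Asplund and $\Omega$ is bounded. Let $f=g-h$, with $g,h$ continuous on $\overline\Omega$. If $g$ is approximately starshaped and $\partial^Fh$ is gap-continuous at every point of $\Omega$, then*
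$$\sup_\Omega f=\sup_{\operatorname{bd}\Omega}f.$$

**Proof.** The inequality $\ge$ follows from continuity. Suppose that $f(a)>\alpha>\sup_{\operatorname{bd}\Omega}f$ for some $a\in\Omega$ and $\alpha\in\mathbb R$.

By (F1), $a$ lies in a closed separable subspace $Y$ with nonseparable dual. The boundary of $\Omega\cap Y$ in $Y$ is contained in $\operatorname{bd}\Omega$. The assumption on $g$ passes to $Y$. So does the one on $h$, because restriction to $Y$ maps Fréchet subgradients to Fréchet subgradients and does not increase distances. We may thus assume $E=Y$.

Since $\Omega$ is bounded, for every $x^*$ of small enough norm the function $f+x^*$ is greater than $\alpha$ at $a$ and less than $\alpha$ on $\operatorname{bd}\Omega$. All these $x^*$ belong to the subspace $N$ of Proposition 3.1. Hence $E^*=N$ is separable, a contradiction. □

Taking $h=0$, and then $g=0$, we see that each assumption has a global effect by itself.

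**Corollary 3.1** *Each of the following conditions implies that $E$ is Asplund:*

*(a) $E$ carries a continuous bump which is approximately starshaped at every point;*

*(b) $E$ carries a continuous function $h$ such that $h(x)\to\infty$ as $\|x\|\to\infty$ and $\partial^Fh$ is gap-continuous at every point.*

Proposition 3.1 also applies without coercivity. For $g=0$ and $h$ convex, the next statement should be compared with [17].

**Corollary 3.2** *Let $E$ be separable and let $f$ be as in Proposition 3.1, with $\Omega=E$. Then the set of $x^*\in E^*$ for which $f+x^*$ is bounded above is norm separable.*

**Proof.** If $f+x^*\le M$, then $\frac12x^*\le M-\alpha$ on the set $\{f+\frac12x^*\ge\alpha\}$. Taking $\alpha<f(0)$, we get $\frac12x^*\in N$. □

## 4 Approximately midstarshaped functions.

The preceding proof relies, through Lemma 2.1, on the inequality of Definition 2.1 for $t$ close to $1$. For Lipschitz functions we now show, by a different argument, that the value $t=1/2$ is enough.

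**Definition 4.1** *A function $f$ is approximately midstarshaped at $z$ if*
$$\liminf_{v\to0}\frac{f(z+2v)-2f(z+v)+f(z)}{\|v\|}\ge0.$$

This holds when $f$ is approximately starshaped at $z$. It holds for both $f$ and $-f$ when $f$ is *B-differentiable* at $z$, by which we mean that
$$f(z+v)=f(z)+\psi(v)+o(\|v\|)$$
for some positively homogeneous function $\psi$. For a norm, B-differentiability is the same as strong subdifferentiability.

**Example 1.** On $\ell_2$ let $p(x):=\sup_{n\geq1}|x_n|^{1+1/n}$. This convex function has Gâteaux derivative $0$ at $0$, whereas $p(v)=\|v\|/2$ for $v=2^{-n}e_n$. Hence $-p$ is neither B-differentiable nor approximately starshaped at $0$. It is approximately midstarshaped there, since
$$p(2v)-2p(v)\le2\|v\|\sup_n\,(2^{1/n}-1)\|v\|^{1/n}=o(\|v\|).$$

The classical argument with a rough norm produces a point $x$ and small vectors $w$ with $\Delta f(x,w)\le-\sigma\|w\|$. A corner at $x$ may account for this. The next lemma shows that one can arrange for $x+w$ to be again such a point. The device of nearly maximizing a first order quantity recalls the method of Preiss [16].

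**Lemma 4.1** *Suppose $E$ is not Asplund and $\Omega$ is bounded. Let $f$ be a Lipschitz function on $\overline\Omega$ for which (1.1) fails. Then there are $\sigma>0$ and a nonempty set $W\subset\Omega$ such that, for every $x\in W$, there are arbitrarily small $w\ne0$ with*
$$x+w\in W,\qquad\Delta f(x,w)\le-\sigma\|w\|.$$

**Proof.** By (F2) we may assume that the norm $p:=\|\cdot\|$ is rough, with constant $c$. Let $L$ be a Lipschitz constant of $f$.

*Step 1: the set $W$.* For $x\in\Omega$, let $T(x)$ be the set of pairs $(\eta,\kappa)$ of positive numbers such that $x$ is a local $\kappa$-blunt maximizer of $f+\eta p-x^*$ for some $x^*\in E^*$. For such a pair and small $v$ we have $\Delta f(x,v)+\eta\Delta p(x,v)\le2\kappa\|v\|$. By roughness,
$$\eta\le2(L+\kappa)/c.\tag{4.1}$$

Since $\Omega$ is bounded, there are $\eta_0>0$ and $\alpha\in\mathbb R$ such that the closed set $C:=\{x\in\overline\Omega:(f+\eta_0p)(x)\ge\alpha\}$ is nonempty and contained in $\Omega$. A $\kappa$-blunt maximizer of $f+\eta_0p$ on $C$ is also one on $\overline\Omega$. So, by (E), the nondecreasing function
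$$m(\kappa):=\sup\{\eta:(\eta,\kappa)\in T(x)\text{ for some }x\in\Omega\}$$
satisfies $m(\kappa)\ge\eta_0$ for all $\kappa>0$. It is finite by (4.1). Put
$$\mu:=\lim_{\kappa\to0_+}m(\kappa)>0,\qquad\gamma:=\mu/40.$$
Choose $\kappa_0>0$ with $m(\kappa_0)\le\mu+\gamma$, and then $\Lambda\ge1$ such that $\Lambda\kappa\ge2(L+\kappa)/c$ for all $\kappa\ge\kappa_0$. With $\sup\emptyset=-\infty$, define
$$\Psi(x):=\sup\{\eta-\Lambda\kappa:(\eta,\kappa)\in T(x)\},\qquad W:=\{x\in\Omega:\Psi(x)>\mu-\gamma\}.$$
The set $W$ is nonempty, because $m(\kappa)\ge\mu$ for arbitrarily small $\kappa$.

If $(\eta,\kappa)\in T(x)$ and $\eta-\Lambda\kappa>\mu-\gamma$, then (4.1) forces $\kappa<\kappa_0$. Consequently
$$\mu-\gamma<\eta\le\mu+\gamma,\qquad\Lambda\kappa<2\gamma.\tag{4.2}$$
In particular $\Psi$ is finite on $W$.

*Step 2: a direction.* Let $x\in W$ and $\theta:=1/(16\Lambda)$. Choose $\delta>0$ with
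$$\Psi(x)-\delta-4\Lambda\delta/\theta>\mu-\gamma,\tag{4.3}$$
and $(\eta,\kappa)\in T(x)$ with $\eta-\Lambda\kappa>\Psi(x)-\delta$. Then (4.2) holds. Let $x^*$ be a functional associated with this pair. Fix $r>0$, as small as we please, such that $B(x,r)\subset\Omega$ and
$$G(v):=(f+\eta p)(x+v)-(f+\eta p)(x)-\langle x^*,v\rangle-\kappa\|v\|\le0\qquad\forall v\in B(0,r).$$
Take a subgradient $y^*$ of $p$ at $x$ and set $q(v):=p(x+v)-p(x)-\langle y^*,v\rangle$. The function $q$ is nonnegative and $2$-Lipschitz, and $q(0)=0$.

The pair $(\eta+2\delta,\kappa+\delta/\Lambda)$ is not in $T(x)$, since $\eta-\Lambda\kappa+\delta>\Psi(x)$. Testing it with the functional $x^*+2\delta y^*$, we find $u$ with $0<\|u\|<r/2$ and
$$G(u)+2\delta q(u)>\delta\|u\|/\Lambda.$$
As $G(u)\le0$ and $q(u)\le2\|u\|$, it follows that
$$q(u)>\|u\|/(2\Lambda),\qquad G(u)>-4\delta\|u\|.\tag{4.4}$$

*Step 3: the new point.* The supremum of $G$ on $B(0,r)$ is $0$. By (4.4) and (E), $G$ has a $(4\delta/\theta)$-blunt maximizer $w$ on $B(0,r)$ with $\|w-u\|\le\theta\|u\|$. Note that $0<\|w\|\le\frac{17}{16}\|u\|<r$.

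Since $\kappa\|\cdot\|$ is $\kappa$-Lipschitz, $x+w$ is a local $(\kappa+4\delta/\theta)$-blunt maximizer of $f+\eta p-x^*$. By (4.3), $x+w\in W$. Moreover, by (4.4),
$$\Delta p(x,w)=q(w)+q(-w)\ge q(u)-2\theta\|u\|\ge\frac{3\|u\|}{8\Lambda}\ge\frac{\|w\|}{4\Lambda}.$$
From $G(w)+G(-w)\le0$ and (4.2) we now obtain
$$\Delta f(x,w)\le2\kappa\|w\|-\eta\,\Delta p(x,w)\le\Big(4\gamma-\frac{\mu-\gamma}4\Big)\frac{\|w\|}\Lambda\le-\frac\mu{8\Lambda}\|w\|.$$
Thus $\sigma:=\mu/(8\Lambda)$, which does not depend on $x$ or $r$, has the required property. □

**Theorem 4.1** *Suppose $E$ is not Asplund and $\Omega$ is bounded. If $f$ is Lipschitz on $\overline\Omega$ and approximately midstarshaped at all but countably many points of $\Omega$, then*
$$\sup_\Omega f=\sup_{\operatorname{bd}\Omega}f.$$

**Proof.** Suppose not, and take $W,\sigma$ from Lemma 4.1. Let $(a_k)$ be a sequence containing the exceptional points. Start with a closed ball $B_1\subset\Omega$ of positive radius centered at some $x_1\in W$.

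Given $B_k$ with center $x_k\in W$, the lemma provides a point $x_{k+1}\in W\cap\operatorname{int}B_k$, different from $x_k$ and $a_k$, such that
$$\Delta f(x_k,x_{k+1}-x_k)\le-\sigma\|x_{k+1}-x_k\|.$$
By continuity, there is a closed ball $B_{k+1}\subset B_k\setminus\{x_k,a_k\}$, centered at $x_{k+1}$ and with radius in $(0,1/k]$, such that
$$\Delta f(x_k,y-x_k)\le-\tfrac\sigma2\|y-x_k\|\qquad\forall y\in B_{k+1}.$$
The common point $z$ of these balls is not exceptional. Yet the nonzero vectors $v_k:=x_k-z$ tend to $0$ and satisfy
$$f(z+2v_k)-2f(z+v_k)+f(z)=\Delta f(x_k,z-x_k)\le-\tfrac\sigma2\|v_k\|,$$
a contradiction. □

Applying the theorem on a large ball, to a bump or to the negative of a norm, we obtain the following.

**Corollary 4.1** *Each of the following conditions implies that $E$ is Asplund:*

*(a) $E$ carries a Lipschitz bump which is B-differentiable, or merely approximately midstarshaped, at every point;*

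*(b) some equivalent norm satisfies $\|z+2v\|-2\|z+v\|+\|z\|=o(\|v\|)$ as $v\to0$, for every $z\in E$.*

Godefroy's theorem is a special case of (b). Applying Theorem 4.1 to a difference and to its negative gives a uniqueness result.

**Corollary 4.2** *Suppose $E$ is not Asplund and $\Omega$ is bounded. Two Lipschitz functions on $\overline\Omega$ which are B-differentiable on $\Omega$ and agree on $\operatorname{bd}\Omega$ are equal.*

**Remark.** Uniformity with respect to the direction is essential, since every norm has one-sided directional derivatives at every point. We do not know whether the Lipschitz assumption in Theorem 4.1 can be weakened to continuity. Theorem 3.1 shows that it can when $f$ is approximately starshaped throughout $\Omega$.

## 5 Application to sharp extrema and approximation.

A point $\bar x$ is a *local sharp maximizer* of $f$ if $f(x)\le f(\bar x)-\sigma\|x-\bar x\|$ near $\bar x$ for some $\sigma>0$. Local sharp minimizers are defined symmetrically. Since (1.1) fails on small balls around a local sharp maximizer, Theorems 3.1 and 4.1 have the following local consequence. It applies, for example, in $\ell_1$, $L^1[0,1]$, $L^\infty[0,1]$ and $C[0,1]$.

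**Corollary 5.1** *Suppose $E$ is not Asplund.*

*(a) If $g,h$ are continuous, $g$ is approximately starshaped and $\partial^Fh$ is gap-continuous throughout $\Omega$, then $g-h$ has no local sharp maximizer in $\Omega$.*

*(b) If a locally Lipschitz function has a local sharp minimizer or maximizer $\bar x$, then every neighborhood of $\bar x$ contains uncountably many points at which it is not B-differentiable.*

Without gap-continuity, d.a.s. functions on a separable space are subject to no such restriction. We show this by splitting the usual partition of unity (see [3]) into two parts.

**Proposition 5.1** *Let $E$ be separable, let $\varphi$ be continuous on $E$ and let $\varepsilon>0$. There are locally Lipschitz functions $g,h$, approximately convex at every point, such that $|g-h-\varphi|\le\varepsilon$. If $E^*$ is separable, they can be taken of class $C^1$.*

**Proof.** Choose balls $B(a_n,r_n)$, $n\ge1$, whose interiors cover $E$ and such that $|\varphi-\varphi(a_n)|\le\varepsilon$ on $B(a_n,2r_n)$. Let $\chi_n$ be a nondecreasing $C^1$ function on $\mathbb R$, equal to $0$ on $(-\infty,r_n]$ and to $1$ on $[2r_n,\infty)$. Set
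$$P_0:=1,\qquad P_n(x):=\prod_{i\le n}\chi_i(\|x-a_i\|).$$
Near each point all but finitely many $P_n$ vanish. The functions $P_{n-1}-P_n$ are nonnegative, vanish off $B(a_n,2r_n)$ and have sum $1$. Hence $\varphi$ is within $\varepsilon$ of
$$\sum_{n\ge1}\varphi(a_n)(P_{n-1}-P_n)=\sum_{n\ge0}c_nP_n,$$
where $c_0:=\varphi(a_1)$ and $c_n:=\varphi(a_{n+1})-\varphi(a_n)$ for $n\geq1$. Put $g:=\sum c_n^+P_n$ and $h:=\sum c_n^-P_n$.

Near a point $z$, each of $g,h$ has the form $\Phi(\|x-a_1\|,\dots,\|x-a_n\|)$, where $\Phi$ is of class $C^1$ with nonnegative partial derivatives. Linearizing $\Phi$, we write it as a convex function plus a remainder whose Lipschitz constant $\lambda(\delta)$ on $B(z,\delta)$ tends to $0$ with $\delta$. The inequality of Definition 2.1 then holds on $B(z,\delta)$ with the constant $2\lambda(\delta)$.

If $E^*$ is separable, perform the construction with a norm of class $C^1$ off $0$. □

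We can now answer the question of the introduction.

**Theorem 5.1** *Consider the following assertions about a Banach space $E$:*

*i) $E$ is Asplund;*

*ii) every continuous function on $E$ is a uniform limit of functions $g-h$, where $g,h$ are continuous and approximately starshaped, and $\partial^Fh$ is gap-continuous, at every point;*

*iii) some continuous, everywhere approximately starshaped function on $E$ has a local sharp maximizer;*

*iv) some continuous function on $E$ with an everywhere gap-continuous Fréchet subdifferential has a local sharp minimizer;*

*v) some Lipschitz, everywhere B-differentiable function on $E$ has a local sharp minimizer.*

*Each of ii)–v) implies i). If $E$ is separable, the five assertions are equivalent.*

**Proof.** A function within $1/3$ of $-\|\cdot\|$ violates (1.1) on the open unit ball, so ii) implies i) by Theorem 3.1. Each of iii), iv), v) implies i) by Corollary 5.1.

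Conversely, let $E$ be separable and Asplund, so that $E^*$ is separable. Proposition 5.1 gives ii), since $\partial^Fh=\{h'\}$ is continuous when $h$ is of class $C^1$.

Let $p$ be an equivalent norm of class $C^1$ off $0$. At nonzero points, $-p$ is approximately starshaped, $\partial^Fp$ is gap-continuous and $p$ is B-differentiable. The same is true at $0$, by positive homogeneity and the inclusion $\partial^Fp(x)\subset\partial^Fp(0)$. Thus $-p$ yields iii), and $p$ yields iv) and v). □
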